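\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dvol}{\,d\textup{vol}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Consistency of Fractional Diffusion Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give short, self-contained proofs of the consistency theorems of Antil, Berry and Harlim for fractional diffusion maps. Their main theorem says that a polynomially decaying kernel, evaluated on graph distances, recovers the generator of the same kernel evaluated on geodesic distances. We prove it by bounding the quotient of the two kernels. This needs no expansion and no heat kernel theory, and it demands less accuracy of the graph distance. For exponentially decaying kernels, one use of the mean value theorem replaces the localization argument. We also compute the nonlocal generator. On a convex domain it is a multiple of the integral fractional Laplacian, or of the regional one after normalization. Examples show that the original statements need qualification: the generator need not be the spectral fractional Laplacian, and the relative error bound for local kernels can fail where the function vanishes.
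\end{abstract}

\end{frontmatter}

\section{Introduction}

Kernel methods learn the geometry of a data set from a function of the pairwise distances. When the data lie on a manifold $\M$, a Gaussian kernel leads to the Laplace--Beltrami operator, as in the diffusion maps algorithm \cite{CL}. Guided by the heat kernel dichotomy of Grigor'yan and Kumagai \cite{GK}, Antil, Berry and Harlim \cite{ABH} carried this method over to two families of kernels, with exponential (\emph{local}) and polynomial (\emph{nonlocal}) decay. In both cases the geodesic distance $d_g$ is unknown, and one must show that a computable substitute does no harm.

Our goal is a simpler proof of their main result \cite[Theorem 3.11]{ABH}, which concerns nonlocal kernels, and of its local companion \cite[Theorem 3.4]{ABH}. We know of no other proofs of these theorems. In each case we compare the two kernels by a single inequality, valid for near and distant points alike.

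For local kernels the substitute is the Euclidean distance. The proof in \cite{ABH} estimates exponential tails, restricts the integral to a shrinking ball, expands the kernel there and then restores the full domain. We avoid all four steps by using the comparison of distances in its global form, which goes back at least to Belkin and Niyogi \cite[Lemma 4.3]{BN}. Related comparisons for the Gaussian kernel appear in \cite{Wahl,XS}.

For nonlocal kernels the substitute is the graph distance $d_G$. The proof in \cite{ABH} quotes the theorem of Bernstein, de Silva, Langford and Tenenbaum \cite{BSLT} that $d_G$ has small relative error $\varepsilon$. It expands the difference of the kernels in $\varepsilon$, carries two singular error terms through a semigroup estimate, and appeals to the heat kernel bounds of \cite{GG} for the limit. Our observation is that the kernel is a constant times $t(t^{1/\beta}+d_g)^{-(d+\beta)}$, where $d=\dim\M$ and $0<\beta<2$. A relative error $\varepsilon$ in the distance is therefore a relative error $\mathcal{O}(\varepsilon)$ in the kernel, uniformly in $t$. The same formula gives the generator by dominated convergence. We also prove the bound on $d_G$, by combining two known devices: the subdivision argument of \cite{BSLT} in the form given by Arias-Castro and Le Gouic \cite[Proposition 1]{ACLG}, and the projection onto a tangent from the classical proof of Schur's comparison theorem \cite{Chern}.

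The statements in \cite{ABH} need two qualifications, both forced by counterexamples. First, their Theorem 3.11 introduces $(-\Delta)^{\beta/2}$ as the generator of the integral operators $\K_t$. We prove the theorem in full with this meaning. If the symbol is read as the \emph{spectral} fractional Laplacian, as it is elsewhere in \cite{ABH}, the theorem is false even on the circle. Qu, Ly and Gong \cite{QLG}, who compute the continuum limit on $\R^d$, have already remarked that the numerical agreement on the circle concerns only the growth exponent of the eigenvalues. Second, Theorem 3.4 of \cite{ABH} asserts a relative error bound at every point, and this is false as printed. We prove an absolute bound of the same order at every point, and the relative bound at every Lebesgue point where the function is nonzero. The bounded factor allowed in a local kernel must also be retained in $\K_t$.

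Section~\ref{prelim} fixes the notation, and Section~\ref{main} contains the theorems and their proofs. The main theorem (Theorem~\ref{nonlocalthm}) depends only on Lemmas~\ref{chord}(a) and \ref{graph}. Section~\ref{application} applies it to the normalized algorithm, Section~\ref{examples} gives the examples, and Section~\ref{conclusion} lists some remaining questions.

\section{Notation and preliminaries}\label{prelim}

\subsection{Notation}

Let $\M$ be a compact connected $C^3$ manifold of dimension $d$, possibly with boundary. We identify it with its image under a $C^3$ isometric embedding in $\R^n$, and write $|x-y|$ for the Euclidean distance. The letter $C$ denotes positive constants that depend only on $\M$ and the parameters of the kernel. By compactness, the volume of $\{y\in\M:|x-y|<r\}$ is at most $Cr^d$, and it is at least $r^d/C$ when $r\le1$. For integrable $f$ put
\[
 \mathcal{A}_rf(x)=r^{-d}\int_{|x-y|<r}f(y)\dvol,\qquad f^*(x)=\sup_{r>0}\mathcal{A}_r|f|(x).
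\]
We call $x$ a \emph{Lebesgue point} of $f$ if $\mathcal{A}_r|f-f(x)|(x)\to0$ as $r\to0$. At such a point $f^*(x)<\infty$. Almost every point is a Lebesgue point, and so is every point of continuity.

\begin{lemma}[Chords and arcs]\label{chord}
\mbox{}
\begin{enumerate}
\item[(a)] If a unit-speed $C^2$ curve in $\R^n$ from $x$ to $y$ has curvature at most $1/r$ and length $\ell\le\pi r$, then
\[
 |x-y|\ge\frac2\pi\,\ell\qquad\text{and}\qquad |x-y|\ge\Big(1-\frac{\ell^2}{24r^2}\Big)\ell .
\]
\item[(b)] For all $x,y\in\M$ we have $0\le d_g(x,y)-|x-y|\le C|x-y|^3$.
\end{enumerate}
\end{lemma}

These estimates are known \cite{BSLT,BN}. The few lines that prove them are in \ref{proofs}.

\subsection{The two families of kernels}

Throughout, $\tau=t^{1/\beta}$ is the length scale at time $t>0$. The two profiles in the dichotomy of \cite{GK} are
\[
 \Phi(s)=e^{-s^\alpha}\ \ \Big(\alpha>1,\ \beta=\frac{\alpha}{\alpha-1}\Big),\qquad
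 \Phi(s)=(1+s)^{-(d+\beta)}\ \ (0<\beta<2).
\]
As in the proofs of \cite[Theorems 3.4 and 3.9]{ABH}, the intrinsic kernel is
\begin{equation}\label{k}
 k(t,x,y)=c\,\tau^{-d}\,\Phi\big(d_g(x,y)/\tau\big),
\end{equation}
with a constant $c>0$. Its integral operator and its generator are
\[
 \K_tf(x)=\int_\M k(t,x,y)f(y)\dvol,\qquad
 \mathcal{L}f(x)=\lim_{t\to0}\frac{f(x)-\K_tf(x)}{t},
\]
the latter wherever the limit exists. The operators $\K_t$ are called a semigroup in \cite{ABH}. We use neither the semigroup law nor the identity $\K_t1=1$.

\section{Consistency for the two families}\label{main}

\subsection{$\alpha$-local kernels}

Here $\Phi(s)=e^{-s^\alpha}$ with $\alpha>1$, so that $\tau^2=t^{2-2/\alpha}$.

\begin{definition}[$\alpha$-local kernels \cite{ABH}]
A kernel $h$ is $\alpha$-local if
\[
 h(t,x,y)=w(t,x,y)\,\Phi\big(|x-y|/\tau\big)
\]
for a measurable function $w$ with $0<c_1\le w\le c_2$.
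\end{definition}

Put $\mathcal{H}_tf(x)=c\,t^{-d/\beta}\int_\M h(t,x,y)f(y)\dvol$. In this subsection we multiply the kernel \eqref{k} of $\K_t$ by the same factor $w$. The case computed in \cite{ABH} is $w=1$.

\begin{theorem}[Local consistency]\label{localthm}
For all $f\in L^2(\M)$, $x\in\M$ and $t>0$,
\begin{align*}
 |\mathcal{H}_tf(x)-\K_tf(x)|&\le C\,t^{2-2/\alpha}f^*(x),\\
 \|\mathcal{H}_tf-\K_tf\|_{L^2}&\le C\,t^{2-2/\alpha}\|f\|_{L^2}.
\end{align*}
If $x$ is a Lebesgue point of $f$ and $f(x)\neq0$, then as $t\to0$,
\begin{equation}\label{relative}
 \mathcal{H}_tf(x)=\K_tf(x)\big(1+\mathcal{O}(t^{2-2/\alpha})\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $a=|x-y|/\tau$ and $b=d_g(x,y)/\tau$. Lemma~\ref{chord}(b) gives $0\le b-a\le C\tau^2a^3$. Since $\alpha>1$ we have $|\Phi'(s)|\le Ce^{-2s}$, so by the mean value theorem
\[
 0\le\Phi(a)-\Phi(b)\le C\tau^2a^3e^{-2a}\le C\tau^2e^{-a}.
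\]
Hence $|\mathcal{H}_tf-\K_tf|\le C\tau^2P_\tau|f|$, where
\begin{equation}\label{layer}
 P_\tau u(x):=\tau^{-d}\int_\M e^{-|x-y|/\tau}u(y)\dvol=\int_0^\infty s^de^{-s}\mathcal{A}_{s\tau}u(x)\,ds .
\end{equation}
The equality follows from $e^{-a}=\int_a^\infty e^{-s}ds$ and Fubini's theorem, as usual for approximate identities \cite[Chapter III]{Stein}. It gives $P_\tau|f|\le d!\,f^*$, which proves the first bound. The second follows from Schur's test, because $P_\tau$ has a positive symmetric kernel and $P_\tau1\le C$.

At a Lebesgue point, \eqref{layer} and dominated convergence give
\[
 |\K_tf(x)-f(x)\K_t1(x)|\le CP_\tau|f-f(x)|(x)\to0 .
\]
Integrating over $|x-y|<\tau$ shows that $\K_t1(x)\ge1/C$ for $t\le1$. If $f(x)\ne0$, then $|\K_tf(x)|$ is therefore bounded away from zero for small $t$, and the first bound implies \eqref{relative}.
\end{proof}

\subsection{Nonlocal kernels}

Now let $0<\beta<2$ and $p=d+\beta$. Let $G$ be a graph on a finite data set $\{x_i\}\subset\M$, with edges weighted by their Euclidean length, and let $d_G$ be its shortest path distance. Since $\tau^{p-d}=t$, the kernel \eqref{k} and its graph version are
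\begin{equation}\label{power}
 k(t,x,y)=\frac{c\,t}{(\tau+d_g(x,y))^{p}},\qquad
 k_G(t,x,y)=\frac{c\,t}{(\tau+d_G(x,y))^{p}} .
\end{equation}
Given a quadrature rule $\Q[u]=\sum_i\omega_iu(x_i)$ with $\omega_i\ge0$, a data point $x$ and an integrable function $f:\M\to\R$, the estimator and the quadrature error are
\[
 \K_{t,G}f(x)=\Q[k_G(t,x,\cdot)f],\qquad E_t=\K_tf(x)-\Q[k(t,x,\cdot)f].
\]

The geometric hypotheses are those of \cite[Theorem 3.7]{ABH}. Fix $r_0,s_0>0$ such that geodesics of $\M$ have curvature at most $1/r_0$ in $\R^n$, and $|x-y|<s_0$ implies $d_g(x,y)\le\pi r_0$. Let $\delta=\max_{y\in\M}\min_id_g(y,x_i)$ be the covering radius of the data.

\begin{definition}[Graph conditions]
Let $0<\varepsilon_1,\varepsilon_2<1$ and put $\varepsilon=\max\{\varepsilon_1,\varepsilon_2\}$. The graph conditions are the following.
\begin{enumerate}
\item[(I)] Distinct data points with $|x-y|\le\rho:=4\delta/\varepsilon_2$ are adjacent in $G$.
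\item[(II)] Every edge has length at most $(2/\pi)r_0\sqrt{24\varepsilon_1}$, and this number is less than $s_0$.
\item[(III)] Any $x,y\in\M$ are joined by a geodesic of length $d_g(x,y)$.
\end{enumerate}
\end{definition}

\begin{lemma}[Graph distance \cite{BSLT}]\label{graph}
Under the graph conditions, $(1-\varepsilon_1)d_g\le d_G\le(1+\varepsilon_2)d_g$ on the data set.
\end{lemma}

\begin{proof}
Let $xy$ be an edge and $\ell=d_g(x,y)$. By (II), $\ell\le\pi r_0$. Lemma~\ref{chord}(a), applied to a minimizing geodesic, gives first $\ell\le\frac\pi2|x-y|\le r_0\sqrt{24\varepsilon_1}$ and then $|x-y|\ge(1-\varepsilon_1)\ell$. Summing along a path proves the lower bound.

Now let $x\ne y$ be any data points and $\ell=d_g(x,y)$. Cut a minimizing geodesic into $m=\lceil2\ell/\rho\rceil$ equal arcs, and move each of the $m-1$ cut points to a nearest data point. Consecutive points are then at most $\rho/2+2\delta\le\rho$ apart, so by (I) they are equal or adjacent. The resulting path has length at most $\ell+2\delta(m-1)\le\ell+4\delta\ell/\rho=(1+\varepsilon_2)\ell$.
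\end{proof}

We come to the main theorem. The data, the graph, the weights and the tolerances may all depend on $t$, while $f$ and the data point $x$ are fixed.

\begin{theorem}[Nonlocal consistency]\label{nonlocalthm}
Assume the graph conditions and put $S_t=\Q[k(t,x,\cdot)|f|]$. Then
\begin{equation}\label{mainbound}
 |\K_{t,G}f(x)-\K_tf(x)|\le|E_t|+\big((1-\varepsilon)^{-p}-1\big)S_t .
\end{equation}
Suppose that $E_t=o(t)$ as $t\to0$, and that either
\begin{enumerate}
\item[(a)] $\Q[|f|]=\mathcal{O}(1)$ and $\varepsilon=o(t^{1+d/\beta})$, or
\item[(b)] $S_t=\mathcal{O}(1)$ and $\varepsilon=o(t)$.
\end{enumerate}
Then, whenever $\mathcal{L}f(x)$ is defined,
\[
 \lim_{t\to0}\frac{f(x)-\K_{t,G}f(x)}{t}=\mathcal{L}f(x).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{graph}, the quotient $(\tau+d_G)/(\tau+d_g)$ lies between $1-\varepsilon$ and $1+\varepsilon$. Hence, by \eqref{power},
\[
 (1+\varepsilon)^{-p}\le k_G/k\le(1-\varepsilon)^{-p}.
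\]
By convexity the upper bound is the farther from $1$, so $|k_G-k|\le((1-\varepsilon)^{-p}-1)k$. Multiplying by $|f|$ and applying $\Q$ gives \eqref{mainbound}. In case (b) we have $\varepsilon S_t=o(t)$, and the same holds in case (a) because $k\le c\,t^{-d/\beta}$. So the right side of \eqref{mainbound} is $o(t)$, and we divide by $t$.
\end{proof}

\begin{remark}[Comparison of hypotheses]
{\rm Case (a) contains \cite[Theorem 3.11]{ABH}. The proof given there also uses nonnegative weights and absorbs $\Q[|f|]$ into its constants, and it imposes the stronger condition $\varepsilon=o(t^{1+(d+2)/\beta})$. That paper writes $\varepsilon=\min\{\varepsilon_1,\varepsilon_2\}$, but the inequality $|d_G-d_g|\le\varepsilon d_g$ on which it relies calls for the maximum.}
\end{remark}

It remains to show that the generator exists on smooth functions, and to say what it is. From now on we normalize by $c^{-1}=\int_{\R^d}(1+|v|)^{-p}dv$. We use the familiar passage to second differences \cite[Section 3]{DPV}.

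\begin{theorem}[The generator]\label{generator}
If $x$ is an interior point of $\M$, and $f$ is integrable and $C^2$ near $x$, then
\begin{equation}\label{L}
 \mathcal{L}f(x)=c\lim_{r\to0}\bigg(\int_{v\in\R^d,\,|v|>r}\frac{f(x)}{|v|^{p}}\,dv-\int_{d_g(x,y)>r}\frac{f(y)}{d_g(x,y)^{p}}\dvol\bigg).
\end{equation}
\end{theorem}

\begin{proof}
Take normal coordinates $v$ on a small geodesic ball $B$ about $x$. There $d_g(x,\exp_xv)=|v|$ and the volume density is $J(v)=1+\mathcal{O}(|v|^2)$. Let $F(v)=f(\exp_xv)J(v)$ on this ball and $F=0$ on the rest of $\R^d$. Since $c\,t\int_{\R^d}(\tau+|v|)^{-p}dv=1$,
\[
 \frac{f(x)-\K_tf(x)}{c\,t}=\int_{\R^d}\frac{2F(0)-F(v)-F(-v)}{2(\tau+|v|)^p}\,dv-\int_{\M\setminus B}\frac{f(y)\dvol}{(\tau+d_g(x,y))^p}.
\]
The function $F$ is bounded and $F(v)=f(x)+df_x(v)+\mathcal{O}(|v|^2)$, so the second difference is $\mathcal{O}(\min\{|v|^2,1\})$. As $0<\beta<2$, dominated convergence lets us set $\tau=0$ in both integrals. Writing the first as a limit of integrals over $|v|>r$ gives \eqref{L}.
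\end{proof}

With $\R^d$ in place of $\M$, formula \eqref{L} is the singular integral that defines $(-\Delta)^{\beta/2}$, up to a constant factor.

\section{Application to the normalized algorithm}\label{application}

Algorithm 1 of \cite{ABH} joins data points at distance less than $\tau$, and normalizes the rows of the kernel matrix to sum to one. For this graph $\varepsilon_1$ is of order $t^{2/\beta}$. That is too large for the proof in \cite{ABH}, but small enough for case (b) of Theorem~\ref{nonlocalthm}. We verify this with cell volumes as quadrature weights, where the algorithm uses reciprocal density estimates.

\begin{corollary}[Left normalization]\label{normalized}
Assume (III). Let $G$ join the data points at Euclidean distance less than $\eta$, where $\eta\le\tau$ and $\delta=o(t\eta)$. Let $\omega_i=\textup{vol}(V_i)$, where $\{V_i\}$ is a Voronoi partition of $(\M,d_g)$ for the data. If $x$ is an interior data point and $f\in C^2(\M)$, then the hypotheses of Theorem~\ref{nonlocalthm}(b) hold, and
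\begin{equation}\label{pv}
 \lim_{t\to0}\frac1t\bigg(f(x)-\frac{\K_{t,G}f(x)}{\K_{t,G}1(x)}\bigg)
 =c\;\mathrm{P.V.}\!\int_\M\frac{f(x)-f(y)}{d_g(x,y)^{d+\beta}}\dvol .
\end{equation}
\end{corollary}

\begin{proof}
For small $t$, conditions (I) and (II) hold with $\varepsilon_2=8\delta/\eta$ and $\varepsilon_1=\pi^2\eta^2/(96r_0^2)$. Both are $o(t)$, the second because $\beta<2$. For $y\in V_i$ we have $f(x_i)=f(y)+\mathcal{O}(\delta)$, and \eqref{power} gives $k(t,x,x_i)=k(t,x,y)(1+\mathcal{O}(\delta/\tau))$. Also $\K_t1(x)\to1$ by Theorem~\ref{generator}. Integrating over the cells yields $E_t=\mathcal{O}(\delta/\tau)=o(t)$ and $S_t=\mathcal{O}(1)$.

Thus Theorem~\ref{nonlocalthm} applies to $f$ and to $1$. The expression under the limit in \eqref{pv} equals
\[
 \frac{1}{\K_{t,G}1(x)}\bigg(\frac{f(x)-\K_{t,G}f(x)}{t}-f(x)\,\frac{1-\K_{t,G}1(x)}{t}\bigg).
\]
It tends to $\mathcal{L}f(x)-f(x)\mathcal{L}1(x)$, which by \eqref{L} is the stated integral.
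\end{proof}

\section{Examples}\label{examples}

\subsection{Example 1: Circle}

Take a uniform grid on the unit circle containing $\theta=0$, with the graph and weights of Corollary~\ref{normalized}. Here $c=\beta/2$. For $f(\theta)=\cos j\theta$, formula \eqref{L} gives
\[
 \mathcal{L}f(0)=\pi^{-\beta}+\mu_j,\qquad
 \mu_j=\beta j^\beta\int_0^{j\pi}\frac{1-\cos u}{u^{1+\beta}}\,du .
\]
The spectral fractional Laplacian gives $j^\beta$, so the two operators differ already at $j=0$. For any other $c$, the difference quotient for $j=0$ diverges. Left normalization changes the limit to $\mu_j$. But $\mu_j/j^\beta$ is strictly increasing for $j\ge1$, so no rescaling of time restores equality. This quotient does converge as $j\to\infty$, in agreement with the power laws observed in \cite[Section 5.1]{ABH}.

By decreasing $\eta$ and refining the grid, we can make $\varepsilon$ and the quadrature error tend to zero as fast as we please. This holds also for the quadrature error of the true kernel of $e^{-t(-\Delta)^{\beta/2}}$, which is continuous. The limits above do not change. Hence the spectral reading of \cite[Theorem 3.11]{ABH} is false. The step that fails is the appeal to \cite{GG}, since two-sided bounds on a kernel do not determine its generator.

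\subsection{Example 2: Sphere}

On the unit sphere in $\R^3$ take $\alpha=2$ and $w=1$. Fix $x$, and let $f$ be the indicator function of the hemisphere $d_g(x,y)\ge\pi/2$. On this set $d_g(x,y)^2-|x-y|^2\ge\pi^2/4-2>0$, so
\[
 \mathcal{H}_tf(x)/\K_tf(x)\ge e^{(\pi^2/4-2)/t}\to\infty .
\]
Thus the condition $f(x)\ne0$ cannot be dropped from \eqref{relative}. Next take $w=2+\sin(1/t)$ and $f=1$. Then $\mathcal{H}_t1(x)$ has no limit as $t\to0$, so \eqref{relative} fails for any family of operators with $\K_t1(x)\to1$. This is why $w$ is retained in $\K_t$.

\subsection{Example 3: Convex domain}

Let $\M\subset\R^d$ be a convex domain, so that $d_g(x,y)=|x-y|$. Up to a constant factor, \eqref{L} is the integral fractional Laplacian of the extension of $f$ by zero, and \eqref{pv} is the regional fractional Laplacian of $f$. For the weights of Corollary~\ref{normalized} and at interior points, this proves the identification proposed on numerical grounds in \cite[Section 5.3]{ABH}.

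\section{Conclusion and future work}\label{conclusion}

Both consistency theorems follow from a global comparison of distances and one pointwise inequality between kernels. In the nonlocal case that inequality does not involve $t$, which is why it reaches the graph used in practice.

Several questions remain. One is to extend Corollary~\ref{normalized} to random samples with estimated densities, and to find how much data is then needed. Another is the behavior at boundary points. A third is whether the nonlocal kernel can be corrected from the data so that its limit is the spectral fractional Laplacian. The integral representation of Alonso-Or\'an, C\'ordoba and Mart\'inez \cite{ACM} indicates which terms such a correction would have to supply.

\appendix

\section{Proof of Lemma \ref{chord}}\label{proofs}

\begin{proof}
(a) Parametrize the curve $\gamma$ on $[-\ell/2,\ell/2]$. Its tangent moves on the unit sphere with speed at most $1/r$, so the angle between $\gamma'(s)$ and $\gamma'(0)$ is at most $|s|/r\le\pi/2$. Projecting the chord onto $\gamma'(0)$ gives
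\[
 |x-y|\ge\int_{-\ell/2}^{\ell/2}\cos(s/r)\,ds=2r\sin\frac{\ell}{2r}.
\]
Now use $\sin u\ge2u/\pi$ and $\sin u\ge u-u^3/6$ on $[0,\pi/2]$.

(b) The lower bound is clear. Cover $\M$ by finitely many bi-Lipschitz parametrizations with bounded second derivatives, defined on balls or half-balls. There is $\sigma>0$ such that any two points with $|x-y|<\sigma$ lie in a common patch. The image of the coordinate segment between them has length $\ell\le C|x-y|$ and curvature at most $C$. After decreasing $\sigma$, part (a) gives $d_g(x,y)\le\ell\le|x-y|+C|x-y|^3$. If $|x-y|\ge\sigma$, then $d_g(x,y)\le(\max d_g)\,\sigma^{-3}|x-y|^3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CL} R.~R. Coifman, S. Lafon, Diffusion maps, Appl. Comput. Harmon. Anal. 21 (2006) 5--30.

\bibitem{GK} A. Grigor'yan, T. Kumagai, On the dichotomy in the heat kernel two sided estimates, in: Analysis on Graphs and Its Applications, Proc. Sympos. Pure Math. 77, Amer. Math. Soc., 2008.

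\bibitem{ABH} H. Antil, T. Berry, J. Harlim, Fractional diffusion maps, Appl. Comput. Harmon. Anal. 54 (2021); arXiv:1810.03952.

\bibitem{BN} M. Belkin, P. Niyogi, Towards a theoretical foundation for Laplacian-based manifold methods, J. Comput. System Sci. 74 (2008) 1289--1308.

\bibitem{Wahl} M. Wahl, A kernel-based analysis of Laplacian Eigenmaps, arXiv:2402.16481.

\bibitem{XS} L. Xu, A. Singer, Manifold learning in metric spaces, arXiv:2503.16187.

\bibitem{BSLT} M. Bernstein, V. de Silva, J.~C. Langford, J.~B. Tenenbaum, Graph approximations to geodesics on embedded manifolds, Technical report, Stanford University, 2000.

\bibitem{GG} H. Gimperlein, G. Grubb, Heat kernel estimates for pseudodifferential operators, fractional Laplacians and Dirichlet-to-Neumann operators, J. Evol. Equ. 14 (2014) 49--83.

\bibitem{ACLG} E. Arias-Castro, T. Le Gouic, Unconstrained and curvature-constrained shortest-path distances and their approximation, Discrete Comput. Geom. 62 (2019); arXiv:1706.09441.

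\bibitem{Chern} S.~S. Chern, Curves and surfaces in Euclidean space, in: Studies in Global Geometry and Analysis, Math. Assoc. Amer., 1967.

\bibitem{QLG} C.~K. Qu, A. Ly, P. Gong, Fractional neural attention for efficient multiscale sequence processing, arXiv:2511.10208.

\bibitem{Stein} E.~M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

\bibitem{DPV} E. Di Nezza, G. Palatucci, E. Valdinoci, Hitchhiker's guide to the fractional Sobolev spaces, Bull. Sci. Math. 136 (2012) 521--573.

\bibitem{ACM} D. Alonso-Or\'an, A. C\'ordoba, \'A.~D. Mart\'inez, Integral representation for fractional Laplace--Beltrami operators, Adv. Math. 328 (2018); arXiv:1704.06126.

\end{thebibliography}

\end{document}
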